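\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ds}{\mathsf{d}}

\begin{document}

\title{An $N^{-2/3}$ Law for Minimum-Time Drift Control Under Empirical Mean Constraints and Application to Pooled Funds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: In a minimum-time control problem under a mean constraint, the system stops when the expectation of a target process first reaches zero. We study the observable version, in which $N$ controlled diffusions stop when the empirical mean of their targets reaches zero. We assume smooth bounded coefficients, nondegenerate uncontrolled noise, and a running cost that is uniformly convex in the control. The control is unconstrained, enters the drifts linearly, and acts nondegenerately on the target. We first prove that the difference of the two optimal values lies between $-CN^{-1/2}$ and $CN^{-2/3}$. When the limit problem has a unique optimal terminal time with quadratic growth, we prove that the difference equals $AN^{-2/3}+o(N^{-2/3})$. The constant $A$ is explicit and involves the first zero of the Airy function. It is positive exactly when the optimal mean slides along the stopping boundary with a positive multiplier. On such arcs, all asymptotically optimal controls keep a margin of order $N^{-2/3}$ with a squared Airy occupation law. We also obtain the $N^{1/3}$ term in the logarithm of the probability that an empirical mean stays positive, and we solve a payout problem for a pooled fund.

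\medskip
\textbf{MSC2020}: 93E20; 49N80; 60F10

\section{Introduction}

A fund is often closed when the average performance of its accounts reaches a prescribed level. The closing date then depends on how the accounts are managed. Yang \cite{Y20,Y22,Y25} models this with a state $X^u(\cdot)$, a target process $Y^u(\cdot)$, and the problem of minimizing
\begin{equation}\label{in-1}
J(u)=\E\bigg[\int_0^{\tau^u}f(X^u(t),u(t))\dd t+\Psi(X^u(\tau^u))\bigg],\qquad
\tau^u=\inf\{t:\E[Y^u(t)]\le 0\}\wedge T.
\end{equation}
The paper \cite{Y25} derives a maximum principle for (\ref{in-1}) when an optimal control exists and its mean crosses zero transversally. It motivates the stopping rule by the practice of judging a fund on average outcomes.

A manager, however, observes an average over finitely many accounts. With $N$ accounts, the closing date is the stopping time
\begin{equation}\label{in-2}
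\tau_N=\inf\{t:Z(t)\le 0\}\wedge T,\qquad Z(t)=\frac1N\sum_{i=1}^NY^i(t).
\end{equation}
We ask whether (\ref{in-1}) is the limit of this problem, and how large the error is. The difficulty is that hitting times are discontinuous. If early closure is costly, good controls for (\ref{in-1}) hold $\E[Y^u(t)]$ just above zero on a whole interval. In a finite fund, the fluctuations of $Z$ would then trigger closure.

For mean field control without constraints, convergence of the values was proved in great generality in \cite{L17}. Rates are studied in \cite{DDJ24,CJMS23,M26}, and \cite{CJS26} treats mean field control with stopping. The closest work is that of Daudin. He obtained optimality conditions and regularity of the multiplier under a constraint on the law \cite{D23a}. He also proved convergence of the values when the empirical measure must satisfy a constraint almost surely on a fixed interval \cite{D23b}. His constraints may be nonlinear in the measure. The related Gibbs conditioning principle is studied in \cite{CCR24}. We know of no sharp rate for these constrained problems, or for the stopping rule (\ref{in-2}).

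The Airy function is known to govern a single Brownian motion that is forced around an obstacle. See Groeneboom \cite{G89} and Ferrari and Spohn \cite{FS05} for curved barriers, and \cite{IK88,H89} for heat kernels outside convex bodies. We borrow the Ferrari--Spohn diffusion from this theory. Our problem has a growing dimension and a controlled random horizon. Its cost need not be a relative entropy, so there is in general no underlying linear equation.

Let $J^*$ and $J_N^*$ be the two optimal values. Under Assumptions \ref{as-1} and \ref{as-2}, which describe nondegenerate drift control with a uniformly convex cost, we prove the following.

(i). Problem (\ref{in-1}) is solved by a monotone Lipschitz multiplier, with no transversality condition, and $-CN^{-1/2}\le J_N^*-J^*\le CN^{-2/3}$.

(ii). If the optimal terminal time $\bar\tau$ is unique with quadratic growth, then
\[
\lim_{N\to\infty}N^{2/3}(J_N^*-J^*)=\omega_1\int_0^{\bar\tau}\Big(\frac{s(t)^2\nu(t)^2}{2\chi(t)}\Big)^{1/3}\dd t .
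\]
Here $-\omega_1=-2.338\ldots$ is the first zero of $\Ai$, and $\nu$ is the multiplier of the constraint $\E[Y^u(t)]\ge0$. The function $s$ is the variance rate of the target, and $\chi$ measures the response of its drift to a change of price. We also find the law of the safety margin. If in addition the mean first reaches zero transversally at $\bar\tau<T$, as in \cite{Y25}, the error is $O(1/N)$.

(iii). The expansion holds without the growth condition when $Z$ must stay positive on $[0,T]$. This gives the second term of a large deviation asymptotic for empirical means of diffusions.

Section \ref{sec:form} states the results. Section \ref{sec:mult} constructs the multiplier. Sections \ref{sec:up} and \ref{sec:low} prove the upper and lower bounds. Section \ref{sec:app} treats a pooled fund, and Section \ref{sec:con} concludes.

\section{Formulation}\label{sec:form}

Let $W$ be a $d$-dimensional Brownian motion and $T>0$. A control is an $\R^k$-valued progressively measurable process with $\E\int_0^T|u|^2\dd t<\infty$. The state in $\R^m$ and the real target satisfy
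\begin{equation}\label{sde}
\left\{\begin{aligned}
&\dd X^u=(b(X^u)+Bu)\dd t+\sigma(X^u)\dd W,&&X^u(0)=x_0,\\
&\dd Y^u=h(X^u,u)\dd t+g(X^u)\dd W,&&Y^u(0)=y_0>0,
\end{aligned}\right.
\end{equation}
where $B$ is a constant matrix and $h(x,u)=h_0(x)+h_1(x)\cdot u$. Throughout, $c$ and $C$ are positive constants that do not depend on $N$ or on the control.

\begin{assumption}\label{as-1}
The functions $b,\sigma,h_0,h_1,g,\Psi$ are bounded with bounded derivatives of all orders. Moreover $\sigma\sigma^\top\ge cI$, $|h_1|\ge c$ and $|g|\ge c$.
\end{assumption}

\begin{assumption}\label{as-2}
The function $f$ is smooth, its derivatives of order at least two are bounded, and $f,f_x,f_u$ are bounded on $\{u=0\}$. Moreover $f_{uu}\ge cI$.
\end{assumption}

These two assumptions are in force in the whole paper. They cover the running cost $1+|u|^2$, and nonlinear targets $Y^u=\Phi(X^u)$ for which all derivatives of $\Phi$ are bounded and $|B^\top\Phi_x|\ge c$. Unlike \cite{Y25}, we do not allow constraints on $u$, control in the diffusion coefficients, or expectations inside $h$ and $g$.

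Let $J^*=\inf_uJ(u)$, with $J$ as in (\ref{in-1}). In the finite problem, $(X^i,Y^i)$ solves (\ref{sde}) with noise $W^i$ and control $u^i$. The $W^i$ are independent, and each $u^i$ may depend on all of them. A bar over a function of $(X^i,u^i)$ denotes its average over $i$. We write $\mu^N_t$ for the empirical measure of the $X^i(t)$, and $\la\phi,\mu\ra=\int\phi\,\dd\mu$. With $\tau_N$ as in (\ref{in-2}), put
\[
\mathcal J(t)=\int_0^t\overline f\,\dd r+\la\Psi,\mu^N_t\ra,\qquad
J_N(u)=\E[\mathcal J(\tau_N)],\qquad J_N^*=\inf_uJ_N(u).
\]
Our lower bounds hold for any filtration in which $(W^1,\dots,W^N)$ is a Brownian motion. Our upper bounds use feedbacks with strong solutions. The results therefore hold in both the strong and the weak formulation.

\subsection{The limit problem}

For a fixed $\tau\in(0,T]$, let $J_\tau(u)$ be the cost in (\ref{in-1}) with $\tau^u$ replaced by $\tau$, and set
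\begin{equation}\label{v}
v(\tau)=\inf\big\{J_\tau(u):\ \E[Y^u(t)]\ge0\text{ on }[0,\tau],\quad \E[Y^u(\tau)]=0\text{ if }\tau<T\big\}.
\end{equation}
Let $L^u\phi=\frac12\operatorname{tr}(\sigma\sigma^\top\phi_{xx})+(b+Bu)\cdot\phi_x$. For a bounded measurable function $\lambda$ on $[0,\tau]$, consider
\begin{equation}\label{hjb}
V_t+\min_{u\in\R^k}\{L^uV+f(x,u)-\lambda(t)h(x,u)\}=0,\qquad V(\tau,\cdot)=\Psi .
\end{equation}
Denote the solution by $V^\lambda$ and the minimizer by $u^\lambda(t,x)$. Under this feedback, let $\mu^\lambda_t$ be the law of the state and $y^\lambda(t)$ the mean of the target.

\begin{theorem}\label{th-mult}
(i). For each $\tau\in(0,T]$ there is a unique nonincreasing Lipschitz function $\lambda$ such that, with $\nu=-\dot\lambda$ and $y=y^\lambda$,
\[
y\ge0,\qquad \nu y=0\ \text{a.e.},\qquad
\begin{cases}y(\tau)=0,&\text{if }\tau<T,\\ \lambda(T)\ge0,\ \ \lambda(T)y(T)=0,&\text{if }\tau=T.\end{cases}
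\]
The feedback $u^\lambda$ gives the unique minimizer in (\ref{v}).

(ii). There is an open set $\mathcal S\subset(0,\tau)$ on which $y=0$ and $\nu$ is continuous and positive, and outside which $\nu=0$ a.e. It is nonempty if and only if removing the constraints at times $t<\tau$ from (\ref{v}) lowers the value.

(iii). The function $v$ attains its minimum, and $J^*=\min v$. Problem (\ref{in-1}) has an optimal control if and only if $y>0$ on $[0,\tau)$ for some minimizer $\tau$ of $v$.
\end{theorem}

We write $\lambda^\tau,\nu^\tau,V^\tau,u^\tau,\mu^\tau,y^\tau,\mathcal S^\tau$ for these objects, and omit the superscript when the horizon is clear. We call $\mathcal S$ the sliding set. Define
\[
e(t,x)=f_{uu}(x,u^\tau(t,x))^{-1}h_1(x),\qquad \chi(t)=\la h_1\cdot e(t,\cdot),\mu_t\ra,\qquad s(t)=\la|g|^2,\mu_t\ra,
\]
and
\begin{equation}\label{A}
w(t)=\Big(\frac{s^2}{2\chi\nu}\Big)^{1/3}\ \text{ on }\mathcal S,\qquad
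A(\tau)=\omega_1\int_{\mathcal S}\nu w\,\dd t=\omega_1\int_0^\tau\Big(\frac{s^2\nu^2}{2\chi}\Big)^{1/3}\dd t .
\end{equation}
Let $\pi$ be the probability measure on $(0,\infty)$ with density $\Ai(\xi-\omega_1)^2/\Ai'(-\omega_1)^2$.

\subsection{The finite population problem}

\begin{assumption}\label{as-3}
There is $\bar\tau\in(0,T]$ such that $v(\tau)\ge v(\bar\tau)+c|\tau-\bar\tau|^2$ for all $\tau\in(0,T]$.
\end{assumption}

The following theorem is our main result.

\begin{theorem}\label{th-main}
Let Assumptions \ref{as-1} and \ref{as-2} hold. Then
\begin{equation}\label{crude}
-CN^{-1/2}\le J_N^*-J^*\le CN^{-2/3}.
\end{equation}
If Assumption \ref{as-3} also holds, we have the following, where all objects refer to the horizon $\bar\tau$.

(i). $J_N^*=J^*+A(\bar\tau)N^{-2/3}+o(N^{-2/3})$.

(ii). For any sequence of controls with $J_N(u)=J_N^*+o(N^{-2/3})$, we have $\tau_N\to\bar\tau$ in probability. Moreover, for each compact interval $I\subset\mathcal S$ and $\varphi\in C_c^\infty(\R)$,
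\begin{equation}\label{law}
\int_I\varphi\Big(\frac{N^{2/3}Z(t)}{w(t)}\Big)\dd t\longrightarrow|I|\int\varphi\,\dd\pi\quad\text{in probability}.
\end{equation}

(iii). If $\bar\tau<T$, $y>0$ on $[0,\bar\tau)$ and $\dot y(\bar\tau)\ne0$, then $|J_N^*-J^*|\le C/N$.
\end{theorem}

\begin{remark}
The exponent reflects a balance of two costs. Holding $Z$ at height $z$ costs $\nu z$ per unit time. Confining it there requires a common drift of order $1/(Nz)$, at a cost of order $1/(Nz)^2$. The best margin, of order $N^{-2/3}$, is much smaller than the fluctuation $N^{-1/2}$ of an average of independent accounts.
\end{remark}

\subsection{State constraints and survival probabilities}

Let $J_N^\circ$ be the infimum of $J_N$ over the controls for which $Z>0$ on $[0,T]$ almost surely.

\begin{theorem}\label{th-hard}
Under Assumptions \ref{as-1} and \ref{as-2},
\[
J_N^\circ=v(T)+A(T)N^{-2/3}+o(N^{-2/3}).
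\]
Every sequence of such controls with cost $J_N^\circ+o(N^{-2/3})$ satisfies (\ref{law}) for the horizon $T$.
\end{theorem}

\begin{corollary}\label{cor}
Let $(X^i,Y^i)$ be independent copies of (\ref{sde}) with $u=0$, where $\sigma$ is constant and $b,\sigma,h_0,g$ satisfy Assumption \ref{as-1}. Compute $v(T),\nu,s$ for the horizon $T$ with $B=\sigma$, $h_1=g^\top$, $f=\frac12|u|^2$ and $\Psi=0$. Then
\[
\log P\Big(\sum_{i=1}^NY^i(t)>0\text{ for all }t\le T\Big)
=-Nv(T)-N^{1/3}\omega_1\int_0^T\Big(\frac{s\nu^2}{2}\Big)^{1/3}\dd t+o(N^{1/3}).
\]
Conditionally on this event, (\ref{law}) holds.
\end{corollary}

By comparison, for a constraint at a single time the second term is logarithmic in $N$ \cite{BR60}.

\section{Multipliers for the limit problem}\label{sec:mult}

The regularity and stability arguments of this section follow the pattern known for first-order state constraints \cite{H79,DH98,D23a}. We give proofs because we need a terminal equality and estimates that are uniform in the horizon.

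\begin{lemma}\label{le-hjb}
Let $|\lambda|,|\lambda'|\le K$. Equation (\ref{hjb}) has a unique solution which, with all its $x$-derivatives, is bounded and Lipschitz in $t$. The bounds depend on $\lambda$ only through $K$. Moreover,
\begin{equation}\label{grad}
\|V^\lambda_x\|_\infty\le C\exp(C\|\lambda\|_{L^2}^2),\qquad
\|V^\lambda(t)-V^{\lambda'}(t)\|_{C^j}\le C_{j,K}\int_t^\tau|\lambda-\lambda'|\dd r,
\end{equation}
where $C$ does not depend on $K$.
\end{lemma}

\begin{proof}
Write the equation as $V_t+\frac12\operatorname{tr}(\sigma\sigma^\top V_{xx})+H(x,V_x,\lambda)=0$. The semigroup of the second-order part maps $C_b^j$ to $C_b^{j+1}$ with norm $O(t^{-1/2})$. Duhamel's formula gives a local solution, and bounds all higher derivatives as long as $V_x$ is bounded. The minimizer solves
\begin{equation}\label{foc}
f_u(x,u^\lambda)+B^\top V_x=\lambda h_1 .
\end{equation}
Hence $|u^\lambda|\le C(1+|\lambda|+|V_x|)$ and $|H_x|\le C(1+|\lambda|)(1+|\lambda|+|V_x|)$. Differentiating the equation and using ellipticity, we find that $q=1+|V_x|^2$ satisfies $q_t+L^{u^\lambda}q\ge-C(1+\lambda^2)q$. The maximum principle gives the first estimate and global existence. The difference $V^\lambda-V^{\lambda'}$ solves a linear equation whose coefficients are bounded in each $C^j$ and whose source is $O(|\lambda-\lambda'|)$ in each $C^j$. This gives the second estimate.
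\end{proof}

By (\ref{foc}), the function $\Gamma=V^\lambda_t+L^uV^\lambda+f-\lambda h$ satisfies
\begin{equation}\label{gap}
\Gamma(t,x,u)=f(x,u)-f(x,u^\lambda)-f_u(x,u^\lambda)\cdot(u-u^\lambda)\ge c|u-u^\lambda|^2 .
\end{equation}
For nonincreasing $\lambda$ define
\[
\mathcal L_\tau(u,\lambda)=J_\tau(u)-\E\int_0^\tau\lambda h\,\dd t-\lambda(0+)y_0,\qquad
\mathcal D_\tau(\lambda)=V^\lambda(0,x_0)-\lambda(0+)y_0 .
\]
It\^o's formula gives $\mathcal L_\tau(u,\lambda)=\mathcal D_\tau(\lambda)+\E\int_0^\tau\Gamma\,\dd t$. If $\lambda$ is also Lipschitz, apply It\^o's formula to $\la V^\lambda(t),\mu_t^N\ra-\lambda(t)Z(t)$. For every control of the finite system and every $t\le\tau$, we obtain
\begin{equation}\label{id}
\mathcal J(t)=\mathcal D_\tau(\lambda)+\int_0^t(\overline\Gamma+\nu Z)\dd r+\lambda(t)Z(t)+\la\Psi-V^\lambda(t),\mu^N_t\ra+M^\lambda(t),
\end{equation}
where
\[
M^\lambda(t)=\frac1N\sum_i\int_0^t\big((V_x^\lambda)^\top\sigma-\lambda g\big)(r,X^i(r))\dd W^i(r).
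\]
Taking expectations with $N=1$ gives the corresponding identity for the limit problem.

Consider nonincreasing Lipschitz functions $\lambda$ with $y^\lambda\ge0$ and $\nu y^\lambda=0$ a.e. We call such a function a \emph{closed multiplier} if $y^\lambda(\tau)=0$. We call it an \emph{open multiplier} if $\lambda(\tau)\ge0$ and $\lambda(\tau)y^\lambda(\tau)=0$.

\begin{lemma}\label{le-ex}
For each $\tau\in(0,T]$, multipliers of both kinds exist. Their Lipschitz norms are bounded uniformly for $\tau$ away from zero.
\end{lemma}

\begin{proof}
Maximize $\mathcal D_\tau$ over nonincreasing functions on $(0,\tau)$ with values in $[-K,K]$ in the closed case, and in $[0,K]$ in the open case. A maximizer $\lambda$ exists by Helly's theorem, (\ref{grad}), and the lower semicontinuity of $\lambda(0+)$. The feedback $u=(\kappa\lambda-h_0)h_1/|h_1|^2$ gives $h=\kappa\lambda$. For a small fixed $\kappa>0$, it shows that
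\[
-C\le\mathcal D_\tau(0)\le\mathcal D_\tau(\lambda)\le C-\tfrac\kappa2\|\lambda\|_{L^2}^2-\lambda(0+)y_0 .
\]
Since $\lambda(0+)\ge-\tau^{-1/2}\|\lambda\|_{L^2}$, the quantities $\|\lambda\|_{L^2}$, $\lambda(0+)$ and $\|V_x\|_\infty$ are bounded independently of $K$. Take $K$ large.

The feedback $u^\lambda$ depends continuously on $\lambda$. So the derivative of $\mathcal D_\tau$ in a direction $\zeta$ is $-\int_0^\tau\zeta\dot y\,\dd t-\zeta(0+)y_0$. The admissible direction $\zeta=1_{(0,t)}$ gives $y(t)\ge0$. The direction $\zeta=\lambda(\tau-)-\lambda$ gives $\int_{(0,\tau)}y\,\dd(-\lambda)\le0$. Thus $\lambda$ is constant on each component of $\{y>0\}$.

Let $u(t,x;\ell)$ solve (\ref{foc}) with $V=V^\lambda$ and with the number $\ell$ in place of $\lambda(t)$. Put
\[
F(t,\ell)=\la h(\cdot,u(t,\cdot\,;\ell)),\mu_t\ra .
\]
Then $\dot y=F(t,\lambda(t))$, and $F$ is locally Lipschitz. The bounds $c\le F_\ell\le C$ and $|F(t,0)|\le C$ do not depend on $K$. Hence $F(t,\cdot)$ has a unique root $\ell_0(t)$, which is Lipschitz and bounded independently of $K$.

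At a zero $t\in(0,\tau)$ of $y$ we have $F(t,\lambda(t-))\le0\le F(t,\lambda(t+))$. As $\lambda$ is nonincreasing, $\lambda(t-)=\lambda(t+)=\ell_0(t)$. So either $\lambda$ is constant, or it takes values in the range of $\ell_0$ and has no larger Lipschitz constant than $\ell_0$. In both cases $|\lambda|\le C<K$. The direction $\zeta=-1$ is now admissible in the closed case, and also in the open case if $\lambda(\tau)>0$. It gives $y(\tau)=0$.
\end{proof}

We extend $\lambda$ and $V^\lambda$ to $[0,T]$ by their values at $\tau$. This also defines $M^\lambda$ on $[0,T]$.

\begin{lemma}\label{le-stab}
The multiplier of each kind is unique. If $\lambda,\lambda'$ are the closed multipliers for horizons $\tau,\tau'$ bounded away from zero, then
\[
\|\lambda-\lambda'\|_{L^2(0,T)}+|\mathcal D_\tau(\lambda)-\mathcal D_{\tau'}(\lambda')|\le C|\tau-\tau'|.
\]
\end{lemma}

\begin{proof}
Rescale both time intervals to $[0,1]$, so that the horizon becomes a factor in front of $L^u+f-\lambda h$. Let $u,u'$ be the two feedbacks, $\Delta=|\tau-\tau'|$ and $\delta(t)=|\lambda(t)-\lambda'(t)|$. As in Lemma \ref{le-hjb},
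\[
\|V(t)-V'(t)\|_{C^j}\le C_j\Big(\Delta+\int_t^1\delta\Big).
\]
By (\ref{foc}) and $|h_1|\ge c$, it follows that, for all $t$ and $x$,
\[
\|u(t)-u'(t)\|_{C^2}\le C\Big(\delta(t)+\Delta+\int_t^1\delta\Big),\qquad
\delta(t)\le C\Big(|u-u'|(t,x)+\Delta+\int_t^1\delta\Big).
\]
Let $\mathcal E=\E\int_0^1|u-u'|^2\dd t$, computed along the state with feedback $u'$ and factor $\tau$. Gronwall's inequality gives $\|\delta\|_{L^2}^2\le C(\mathcal E+\Delta^2)$.

By (\ref{gap}), and by integration by parts using $y\ge0$ and $y(1)=0$,
\begin{equation}\label{saddle}
\mathcal L_\tau(u,\lambda')\le\mathcal D_\tau(\lambda)\le\mathcal L_\tau(u',\lambda)-c\mathcal E,\qquad
\mathcal L_{\tau'}(u',\lambda)\le\mathcal D_{\tau'}(\lambda')\le\mathcal L_{\tau'}(u,\lambda').
\end{equation}
Adding these inequalities yields
\[
c\mathcal E\le\int_{\tau'}^\tau\big[\partial_r\mathcal L_r(u',\lambda)-\partial_r\mathcal L_r(u,\lambda')\big]\dd r .
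\]
Here $\mathcal L_r(u,\lambda)=p(0,x_0)-\lambda(0)y_0$, where $p_t+r(L^up+f-\lambda h)=0$ and $p(1)=\Psi$. Differentiate this linear equation in $r$. We see that $\partial_r\mathcal L_r$ is bounded, and is Lipschitz in $(u,\lambda)$ for the norm of $L^1(0,1;C^2_b)\times L^1(0,1)$ on the family considered. Thus $\mathcal E\le C\Delta(\|\delta\|_{L^2}+\Delta)$, and so $\|\delta\|_{L^2}\le C\Delta$.

The multipliers are Lipschitz, so undoing the rescaling costs $O(\Delta)$. The bound for $\mathcal D$ follows from (\ref{saddle}). Taking $\Delta=0$ gives uniqueness. This also applies to two open multipliers, for which (\ref{saddle}) holds because their terminal values are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-mult}]
(i). Take the closed multiplier if $\tau<T$ and the open one if $\tau=T$. By (\ref{id}) and (\ref{gap}), $v(\tau)=\mathcal D_\tau(\lambda^\tau)$, and only $u^\tau$ attains this value.

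(ii). Since $\lambda$ is continuous, $F$ is $C^1$. With $\rho(t)=F_t(t,\lambda(t))$ we have $\ddot y=\rho-\chi\nu$ a.e. As $\ddot y=0$ a.e.\ on $\{y=0\}$,
\begin{equation}\label{obst}
\nu=\frac{\rho^+}{\chi}1_{\{y=0\}},\qquad \ddot y=\rho\,1_{\{y>0\}}\qquad\text{a.e.}
\end{equation}
On each component of $\{\rho>0\}$ the function $y$ is convex, so its zeros there form an interval. We may therefore take for $\mathcal S$ the interior of $\{y=0,\ \rho>0\}$.

For $\eta\in\R$, consider the control $u^\tau(t,X)+a(t)h_1(X)/|h_1(X)|^2$, where
\[
a(t)=\dot y(t)+\eta(\tau-2t)-\E[h(X(t),u^\tau(t,X(t)))].
\]
This defines a McKean--Vlasov equation with Lipschitz coefficients, and $a=O(\eta)$. The mean of the target is $y(t)+\eta t(\tau-t)$. By (\ref{id}), the cost on $[0,\tau]$ is
\begin{equation}\label{pert}
v(\tau)+\eta\int_0^\tau\nu(t)\,t(\tau-t)\dd t+O(\eta^2).
\end{equation}
If $\mathcal S\ne\varnothing$, a small $\eta<0$ lowers the cost and preserves the terminal constraint. If $\mathcal S=\varnothing$, then $\nu=0$, and (\ref{id}) shows that $u^\tau$ is optimal under the terminal constraint alone.

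(iii). Each control is feasible for $v(\tau^u)$, so $J^*\ge\inf v$. For $\eta>0$ the control above has $\tau^u=\tau$, so (\ref{pert}) gives the reverse inequality.

By Lemma \ref{le-stab}, $v$ is continuous on $(0,T)$. Its limit $v(T-)$ is the value at horizon $T$ with a terminal equality, and so $v(T-)\ge v(T)$. A feasible control for $\tau<T$ satisfies $y_0\le C\tau+C(\tau\E\int_0^\tau|u|^2\dd t)^{1/2}$. Since $f\ge c|u|^2-C$, we get $v(0+)=\infty$. Hence the minimum is attained. The last assertion follows from the uniqueness in (i).
\end{proof}

Fix a small $\tau_0\in(0,T)$ such that $v>J^*+1$ on $(0,\tau_0]$. On $[\tau_0,T]$ we use the bounded metric
\[
\ds(\tau,\tau')=|\tau-\tau'|+\|\lambda^\tau-\lambda^{\tau'}\|_{L^2(0,T)} .
\]

\begin{lemma}\label{le-d}
(i). We have $\ds(\tau,\tau')\le C|\tau-\tau'|$ on $[\tau_0,T)$. Under Assumption \ref{as-3}, $v(\tau)-J^*\ge c\,\ds(\tau,\bar\tau)^2$ on $[\tau_0,T]$.

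(ii). Let $\bar\tau\in[\tau_0,T]$ be any horizon and $I\subset\mathcal S^{\bar\tau}$ a compact interval. If $\ds(\tau,\bar\tau)$ is small, then $y^\tau=0$ on $I$. As $\ds(\tau,\bar\tau)\to0$, the functions $\nu^\tau,\chi^\tau,s^\tau$ converge uniformly on $I$ to those of $\bar\tau$.
\end{lemma}

\begin{proof}
(i). The first bound is Lemma \ref{le-stab}. It implies the second if $\bar\tau<T$. Let $\bar\tau=T$. If $y^T(T)=0$, the open multiplier is also closed, and the first bound extends to $T$. Otherwise $v(T-)>v(T)$ by uniqueness of the optimal control, so $v-J^*\ge c$ on $[\tau_0,T)$.

(ii). The multipliers are uniformly Lipschitz, so they converge uniformly. By Lemma \ref{le-hjb} and (\ref{hjb}), the functions $y^\tau,\chi^\tau,s^\tau,\rho^\tau$ converge uniformly on a compact neighbourhood $I'\subset\mathcal S^{\bar\tau}$ of $I$. Thus $\rho^\tau\ge c$ and $y^\tau\to0$ on $I'$. Suppose $y^\tau(t)>0$ for some $t\in I$. By (\ref{obst}), $y^\tau(t')\ge\frac c2|t'-t|^2$ for all $t'\in I'$ on one side of $t$. This is impossible when $\ds(\tau,\bar\tau)$ is small. Hence $y^\tau=0$ and $\nu^\tau=\rho^\tau/\chi^\tau$ on $I$.
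\end{proof}

\section{Construction of nearly optimal controls}\label{sec:up}

From now on $\ve=N^{-1/3}$. For a given horizon $\tau$, put
\[
\beta(t)=\la h(\cdot,u^\tau(t,\cdot)),\mu_t^N-\mu_t\ra,\qquad
\chi^N(t)=\la h_1\cdot e(t,\cdot),\mu^N_t\ra,\qquad s^N(t)=\la|g|^2,\mu^N_t\ra .
\]
Both $\chi^N$ and $s^N$ lie in $[c,C]$. Under any control,
\begin{equation}\label{dZ}
\dd Z=\big(\dot y+\beta+\overline{h_1\cdot(u-u^\tau)}\big)\dd t+\dd M^Z,\qquad \dd\la M^Z\ra=\ve^3s^N\dd t,
\end{equation}
where $M^Z$ is a martingale. Let $P_{r,t}$ be the transition operators of the state under the feedback $u^\tau$. For $\phi\in C_b^\infty$, the functions $P_{r,t}\phi$ are bounded and Lipschitz in $(r,t)$ in each $C^j$ norm. It\^o's formula for $\la P_{r,t}\phi,\mu^N_r\ra$ gives
\begin{equation}\label{rep}
\la\phi,\mu^N_t-\mu_t\ra=\int_0^t\overline{(P_{r,t}\phi)_x\cdot B(u-u^\tau)}\,\dd r+\mathcal M_t(\phi),\qquad
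\|\mathcal M_t(\phi)\|_{L^p}\le C_p\|\phi\|_{C^1}\ve^{3/2}
\end{equation}
for all $p<\infty$. Here $\mathcal M_t(\phi)$ is an average of orthogonal stochastic integrals with bounded integrands.

\begin{lemma}\label{le-up}
For each $\tau\in(0,T]$ there are feedback controls with
\[
J_N(u)\le v(\tau)+A(\tau)\ve^2+o(\ve^2),
\]
under which $Z>0$ on $[0,\tau]$ almost surely for large $N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the feedback.} Let $\tilde w$ be a smooth positive function on $[0,\tau]$ such that $\tilde\nu:=s^2/(2\chi\tilde w^3)\ge\nu$. Let $\vartheta\ge0$ be smooth, with $\vartheta(0)=\tilde w(0)$, and supported in a compact initial subinterval of $[0,\tau)$ on which $y>0$. Define
\[
\xi=\frac{Z-y+\ve^2\vartheta}{\ve^2\tilde w},\qquad \psi(\xi)=\Ai(\xi-\omega_1),\qquad Q=\frac{\psi'}{\psi}.
\]
Then $\xi(0)=1$, and $\xi>0$ implies $Z>0$ for large $N$. On $[0,\tau]$ use
\begin{equation}\label{fb}
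u^i=u^\tau(t,X^i)+\frac{\alpha-\beta}{\chi^N}\,e(t,X^i),\qquad
\alpha=\ve\frac{s^N}{\tilde w}Q(\xi)+\ve^2\big(\dot{\tilde w}\xi-\dot\vartheta\big).
\end{equation}
The coefficients are locally Lipschitz while $0<\xi<\infty$. By (\ref{dZ}),
\begin{equation}\label{dxi}
\dd(Z-y)=\alpha\,\dd t+\dd M^Z,\qquad
\dd\xi=\frac{s^N}{\ve\tilde w^2}Q(\xi)\dd t+\frac{\dd M^Z}{\ve^2\tilde w}.
\end{equation}
Thus $\xi$ is the Ferrari--Spohn diffusion, with generator $\mathcal A=\frac12\partial_\xi^2+Q\partial_\xi$, run at speed $s^N/(\ve\tilde w^2)$.

We have $Q\sim1/\xi$ at zero and $Q\sim-\sqrt\xi$ at infinity. Hence
\[
\mathcal A\,\xi^{-1/2}\le C-c\,\xi^{-5/2},\qquad \mathcal A\cosh\xi\le C-\cosh\xi .
\]
By It\^o's formula, localization and Fatou's lemma, $\xi$ reaches neither $0$ nor $\infty$, and
\begin{equation}\label{mom}
\sup_{t\le\tau}\E[\cosh\xi(t)]\le C_0,\qquad \E\int_0^\tau\big(\xi^{-5/2}+|Q(\xi)|^{5/2}\big)\dd t\le C .
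\end{equation}
The constant $C_0$ does not depend on $\tilde w$, because the drift of $\cosh\xi$ is at most $(C-c\cosh\xi)/(\ve\tilde w^2)$. In particular $\E\int_0^\tau|\alpha|^{5/2}\dd t\le C\ve^{5/2}$. Since $\beta$ is bounded, the control is admissible.

\emph{Step 2: $\beta$ is negligible.} By (\ref{rep}),
\[
\beta(t)=\int_0^tK^N(t,r)(\alpha-\beta)(r)\dd r+O_{L^p}(\ve^{3/2}),\qquad
K^N(t,r)=\frac{\la (P_{r,t}\phi_t)_x\cdot Be(r,\cdot),\mu^N_r\ra}{\chi^N(r)},
\]
where $\phi_t=h(\cdot,u^\tau(t,\cdot))$. The kernel is bounded, so Gronwall's inequality gives $\|\beta(t)\|_{L^{5/2}}\le C\ve$.

Let $K$ be the deterministic kernel obtained by replacing $\mu^N$ with $\mu$. By (\ref{rep}) again, the bounded variables $K^N-K$, $\chi^N-\chi$ and $s^N-s$ tend to zero in every $L^p$, uniformly in the time variables. H\"older's inequality with exponents $5/2$ and $10$ gives
\[
\Big\|\int_0^t(K^N-K)\alpha\,\dd r\Big\|_{L^2}=o(\ve).
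\]
Although $\alpha$ has size $\ve$, its primitive $Z-y-M^Z$ is $O(\ve^{3/2})$ in $L^2$, by (\ref{dxi}) and (\ref{mom}). As $K$ is Lipschitz in $r$, integration by parts gives $\|\int_0^tK\alpha\,\dd r\|_{L^2}=O(\ve^{3/2})$. A second use of Gronwall's inequality yields $\sup_t\|\beta(t)\|_{L^2}=o(\ve)$.

\emph{Step 3: the running cost.} Taylor's formula in (\ref{gap}) gives
\[
\overline\Gamma\le\frac{(\alpha-\beta)^2}{2\chi^N}+C|\alpha-\beta|^{5/2}.
\]
Where $\nu>0$ we have $y=\vartheta=0$, so $\nu Z\le\ve^2\tilde\nu\tilde w\xi$. By (\ref{mom}), $Q(\xi)^2+\xi$ is uniformly integrable, and we may replace $s^N,\chi^N$ by $s,\chi$. Since $s^2/(2\chi\tilde w^2)=\tilde\nu\tilde w$,
\[
\E\int_0^\tau(\overline\Gamma+\nu Z)\dd t\le\ve^2\,\E\int_0^\tau\tilde\nu\tilde w\,(Q(\xi)^2+\xi)\dd t+o(\ve^2).
\]
The function $U=\log(\max\psi/\psi)$ satisfies $0\le U\le C(\xi^{-1/2}+\cosh\xi)$. Airy's equation gives $\mathcal AU=\frac12(\omega_1-\xi-Q^2)$. Applying It\^o's formula to $\ve(s/\chi)U(\xi)$, we obtain
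\[
\E\int_0^\tau\frac{s\,s^N}{2\chi\tilde w^2}\,(Q(\xi)^2+\xi-\omega_1)\dd t\le C\ve .
\]
Consequently
\[
\E\int_0^\tau(\overline\Gamma+\nu Z)\dd t\le\ve^2\omega_1\int_0^\tau\frac{s^2}{2\chi\tilde w^2}\dd t+o(\ve^2).
\]

\emph{Step 4: termination.} Since $\lambda(\tau)y(\tau)=0$, we have $\E|\lambda(\tau)Z(\tau)|\le C_1\ve^2\tilde w(\tau)$, with $C_1$ independent of $\tilde w$. If $\tau<T$, continue after $\tau$ with the bounded feedback $-(1+h_0)h_1/|h_1|^2$, for which $h=-1$. Then $\E[\tau_N-\tau]\le\E[Z(\tau)]\le C_0\ve^2\tilde w(\tau)$. By It\^o's formula for $\Psi$, the additional expected cost is at most a fixed multiple of this. Hence (\ref{id}) at $t=\tau$ gives
\[
\limsup_{N\to\infty}\ve^{-2}\big(J_N(u)-v(\tau)\big)\le\omega_1\int_0^\tau\frac{s^2}{2\chi\tilde w^2}\dd t+C_2\tilde w(\tau),
\]
with $C_2$ independent of $\tilde w$.

By (\ref{obst}), $2\chi\nu/s^2$ has a bounded upper semicontinuous version. We let $\tilde w^{-3}$ approximate it from above, and then increase $\tilde w^{-3}$ on a very short interval ending at $\tau$. The right side becomes arbitrarily close to $A(\tau)$. A diagonal choice completes the proof.
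\end{proof}

\section{Lower bound and proofs of the main results}\label{sec:low}

The time $\tau_N$ is random, so one multiplier does not suffice. We use (\ref{id}) for all horizons in the grid $\mathcal G=\{jT/N:j\le N\}\cap[\tau_0,T]$, and select one afterwards. On $\{\tau_N>\tau_0\}$, let $\hat\tau$ be the first point of $\mathcal G$ with $\hat\tau\ge\tau_N$, and put
\[
R=\int_0^{\tau_N}\big(\overline{\Gamma^{\hat\tau}}+\nu^{\hat\tau}Z\big)\dd t\ge0 .
\]

\begin{lemma}\label{le-time}
If $\tau_0$ is small enough, every control satisfies $J_N(u)\ge J^*-CN^{-1/2}$. Under Assumption \ref{as-3},
\begin{equation}\label{low}
J_N(u)\ge J^*+\E\big[(R+c\,\ds(\hat\tau,\bar\tau)^2)1_{\{\tau_N>\tau_0\}}\big]+\tfrac12P(\tau_N\le\tau_0)-\frac CN .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\tau$ minimize $v$, and write $M^\tau$ for $M^{\lambda^\tau}$. By optional stopping, $J_N(u)=\E[\mathcal J(\tau_N)-M^{\bar\tau}(\tau_N)]$.

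On $\{\tau_N\le\tau_0\}$ we have
\[
y_0\le C\tau_0+C\Big(\tau_0\int_0^{\tau_N}\overline{|u|^2}\,\dd t\Big)^{1/2}+\sup_t|M^Z|.
\]
For small $\tau_0$, this implies $\mathcal J(\tau_N)-M^{\bar\tau}(\tau_N)\ge J^*+\frac12$, unless $\sup|M^Z|>y_0/2$ or $\sup|M^{\bar\tau}|>\frac12$. The exceptional event has probability $O(N^{-2})$. As $\mathcal J\ge-C$, it causes an error of at most $C/N$.

On $\{\tau_N>\tau_0\}$ we have $\lambda^{\hat\tau}(\tau_N)Z(\tau_N)\ge0$. Indeed, either $Z(\tau_N)=0$, or $\tau_N=\hat\tau=T$ and $\lambda^T(T)\ge0$. Also $|\Psi-V^{\hat\tau}(\tau_N)|\le C/N$. Thus (\ref{id}) gives
\begin{equation}\label{path}
\mathcal J(\tau_N)-M^{\bar\tau}(\tau_N)\ge v(\hat\tau)+R-\Theta(\ds(\hat\tau,\bar\tau))-\frac CN,
\end{equation}
where $\Theta(r)$ is the maximum of $\sup_t|M^\tau-M^{\bar\tau}|$ over $\tau\in\mathcal G\cup\{\bar\tau\}$ with $\ds(\tau,\bar\tau)\le r$.

Lemma \ref{le-hjb} and the Burkholder--Davis--Gundy inequality give
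\[
\big\|\sup_t|M^\tau-M^{\tau'}|\big\|_{L^4}\le CN^{-1/2}\ds(\tau,\tau').
\]
By Lemma \ref{le-d}(i), a $\ds$-ball of radius $r$ is covered by $C2^j$ balls of radius $2^{-j}r$. Dyadic chaining yields
\[
\|\Theta(r)\|_{L^4}\le CN^{-1/2}\sum_{j\ge0}2^{j/4}2^{-j}r\le CrN^{-1/2}.
\]
Since $\ds$ is bounded, the first assertion follows.

Under Assumption \ref{as-3}, $v(\hat\tau)\ge J^*+2c\,\ds(\hat\tau,\bar\tau)^2$ for some $c>0$. With $r_j=2^jN^{-1/2}$,
\[
\E\sup_{r\ge0}\big(\Theta(r)-cr^2\big)^+\le\E\,\Theta(r_0)+\sum_{j\ge1}\frac{\E\,\Theta(r_j)^4}{(cr_{j-1}^2)^3}\le\frac CN .
\]
Together with (\ref{path}), this proves (\ref{low}).
\end{proof}

It remains to bound $R$ from below. For $\varphi\in C_c^\infty(\R)$, let $\omega(\varphi)$ be the lowest Dirichlet eigenvalue of $-\partial_\xi^2+\xi+\varphi$ on $(0,\infty)$. Thus $\omega(0)=\omega_1$. The case $\varphi=0$ of the next lemma gives the value, and the general case gives the law of the margin.

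\begin{lemma}\label{le-airy}
Fix any $\bar\tau\in[\tau_0,T]$, and let $\nu,w,\mathcal S$ refer to it. Let $I_0\subset\mathcal S$ be a compact interval, possibly empty, let $\varphi\in C_c^\infty(\R)$, and let $\eta>0$. There is $r>0$ with the following property. Outside an event whose probability tends to zero uniformly in the control, the conditions $\tau_N>\tau_0$ and $\ds(\hat\tau,\bar\tau)\le r$ imply
\begin{equation}\label{airy}
\frac R{\ve^2}+\int_{I_0}\nu w\,\varphi\Big(\frac Z{\ve^2w}\Big)\dd t\ge A(\bar\tau)+(\omega(\varphi)-\omega_1)\int_{I_0}\nu w\,\dd t-\eta .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove (\ref{airy}) with a fixed multiple of $\eta$ in place of $\eta$.

\emph{Step 1: a test function.} There is $Q_\varphi\in C_b^1(\R)$ with
\begin{equation}\label{ric}
\xi+\varphi(\xi)-Q_\varphi'(\xi)-Q_\varphi(\xi)^2\ge\omega(\varphi)-2\eta,\qquad\xi\ge0 .
\end{equation}
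To see this, put $\omega=\omega(\varphi)-\eta$. Let $\psi$ be the solution of $\psi''=(\xi+\varphi-\omega)\psi$ that equals $\Ai(\xi-\omega)$ for large $\xi$. It has no zero in $[0,\infty)$, because $\omega<\omega(\varphi)$. So $Q=\psi'/\psi$ satisfies $\xi+\varphi-Q'-Q^2=\omega$. For large $\xi$ we have $Q<0$ and $-\eta<Q'<0$. Define $Q_\varphi$ by cutting $Q'$ off to zero in that region. Then $Q_\varphi^2\le Q^2$ and $Q_\varphi'\le Q'+\eta$, which gives (\ref{ric}). Extend $Q_\varphi$ to negative $\xi$ in any $C_b^1$ way.

\emph{Step 2: freezing the coefficients.} Choose a finite union $\mathcal K\supset I_0$ of compact intervals in $\mathcal S$ with $\int_{\mathcal S\setminus\mathcal K}\nu w\,\dd t\le\eta$. Divide $\mathcal K$ into intervals $I=[t_0,t_1]$ of length at most $\delta$, so that $I_0$ is a union of some of them. Put $\varphi_I=\varphi$ if $I\subset I_0$, and $\varphi_I=0$ otherwise. On $I$ set
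\[
s_0=s(t_0),\quad\chi_0=\chi(t_0),\quad\nu_0=(1-\delta)\min_I\nu,\quad w_0=\Big(\frac{s_0^2}{2\chi_0\nu_0}\Big)^{1/3},\quad Q=Q_{\varphi_I}.
\]
Below, constants do not depend on $\delta$. We write $o_\delta(1)$ for terms that vanish with $\delta$ uniformly in $I$ and $N$, and $o(1)$ for terms that vanish as $N\to\infty$ with $\delta$ fixed.

By Lemma \ref{le-d}(ii), we can choose $r>0$ so that $\ds(\tau,\bar\tau)\le r$ implies $\mathcal K\subset(0,\tau-r)$ and, on each $I$,
\[
y^\tau=0,\qquad\nu^\tau\ge\nu_0,\qquad|s^\tau-s_0|+|\chi^\tau-\chi_0|=o_\delta(1).
\]
For each such $\tau\in\mathcal G$, define $\beta$ and $\chi^N$ as in Section \ref{sec:up}. Let $\beta_0$ be $\beta(t_0)$ truncated at $\pm K\ve$, where $K$ is fixed in Step 3. On $I$ define the adapted processes
\[
\xi=\frac Z{\ve^2w_0},\qquad \ell=\ve\frac{s_0}{\chi_0w_0}Q(\xi)-\frac{\beta_0}{\chi_0}.
\]
Then $|\ell|\le C\ve$.

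\emph{Step 3: bounds that hold for all horizons at once.} Let $\mathcal M(t)$ be the sum of $|\mathcal M_t(\phi)|$ in (\ref{rep}) over the three functions $\phi=h(\cdot,u^\tau(t,\cdot))$, $h_1\cdot e(t,\cdot)$ and $|g|^2$. The variables
\[
\mathcal M(t_0),\qquad\int_I\mathcal M\,\dd t,\qquad\sup_t|M^Z|,\qquad\ve^{-1}\Big|\int_I\ell\,\dd M^Z\Big|
\]
are $O(\ve^{3/2})$ in every $L^p$. There are at most $\ve^{-3}$ grid points. By Markov's inequality with $p>12$, outside an event of vanishing probability they are all at most $\ve^{5/4}$, for all $I$ and all the grid points considered. From now on we argue pathwise outside this event, with $\tau=\hat\tau$. For large $N$ we have $\mathcal K\subset[0,\tau_N]$, so $Z\ge0$ on $\mathcal K$.

We may assume $R\le C\ve^2$, since otherwise (\ref{airy}) is immediate. By (\ref{gap}), $\int_0^{\tau_N}\overline{|u-u^\tau|^2}\,\dd t\le C\ve^2$. The kernel in (\ref{rep}) is bounded and Lipschitz in $t$. Thus the Cauchy--Schwarz inequality gives, for $t\in I$,
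\begin{equation}\label{slow}
\begin{aligned}
|\beta(t)|+|\chi^N(t)-\chi^\tau(t)|+|s^N(t)-s^\tau(t)|&\le C\ve+\mathcal M(t),\\
|\beta(t)-\beta(t_0)|&\le C\sqrt\delta\,\ve+\mathcal M(t)+\mathcal M(t_0).
\end{aligned}
\end{equation}
This constant $C$ does not depend on $K$. Taking $K=C+1$, we have $\beta_0=\beta(t_0)$.

By (\ref{dZ}), the oscillation of $Z$ on a subinterval of $I$ of length $\ve^{1/2}$ is at most $C\ve^{5/4}$. Its mean there is at most $C\ve^{3/2}$, because $\nu_0\int_IZ\,\dd t\le R$. Hence
\begin{equation}\label{supZ}
\sup_IZ\le C\ve^{5/4}.
\end{equation}

\emph{Step 4: the cost on one interval.} Expanding the Legendre transform of $\Gamma(t,x,\cdot)$ at zero gives
\[
\overline\Gamma\ge\ell\;\overline{h_1\cdot(u-u^\tau)}-\tfrac12\chi^N\ell^2-C|\ell|^3 .
\]
We integrate over $I$, and use (\ref{dZ}) with $\dot y^\tau=0$, together with (\ref{slow}). This yields
\[
\int_I\overline\Gamma\,\dd t\ge\int_I\ell\,\dd Z-\int_I\big(\beta_0\ell+\tfrac12\chi_0\ell^2\big)\dd t-\ve^2\big(o_\delta(1)|I|+o(1)\big).
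\]
Since $s_0^2/(2\chi_0w_0^2)=\nu_0w_0$, completing the square gives
\[
\beta_0\ell+\tfrac12\chi_0\ell^2=\ve^2\nu_0w_0Q(\xi)^2-\frac{\beta_0^2}{2\chi_0}\le\ve^2\nu_0w_0Q(\xi)^2 .
\]
So the slowly varying drift $\beta$ cannot lower the cost. Next apply It\^o's formula to a primitive of $\ell$ as a function of $Z$. By (\ref{supZ}), the boundary terms are $O(\ve^{9/4})$, and so
\[
\int_I\ell\,\dd Z=-\ve^2\frac{s_0}{2\chi_0w_0^2}\int_Is^NQ'(\xi)\dd t+O(\ve^{9/4}).
\]
We replace $s^N$ by $s_0$ and add $\nu^\tau Z\ge\ve^2\nu_0w_0\xi$. By (\ref{ric}),
\begin{align*}
\frac1{\ve^2}\int_I(\overline\Gamma+\nu^\tau Z)\dd t
&\ge\nu_0w_0\int_I\big(\xi-Q'(\xi)-Q(\xi)^2\big)\dd t-o_\delta(1)|I|-o(1)\\
&\ge\nu_0w_0\int_I\big(\omega(\varphi_I)-2\eta-\varphi_I(\xi)\big)\dd t-o_\delta(1)|I|-o(1).
\end{align*}
As $\varphi$ is smooth with compact support, replacing $\nu_0,w_0$ by $\nu(t),w(t)$ in the last line costs $o_\delta(1)|I|$. The integrand of $R$ is nonnegative, so we may sum over $I$ and discard the rest of $[0,\tau_N]$. Taking $\delta$ small and then $N$ large proves the lemma.
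\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Lemmas \ref{le-up} and \ref{le-time} give (\ref{crude}). Now let Assumption \ref{as-3} hold, and write $A=A(\bar\tau)$.

(i). The upper bound is Lemma \ref{le-up}. For the lower bound, take $r$ from Lemma \ref{le-airy} with $\varphi=0$. Consider the nonnegative variable
\[
(R+c\,\ds(\hat\tau,\bar\tau)^2)1_{\{\tau_N>\tau_0\}}+\tfrac121_{\{\tau_N\le\tau_0\}}.
\]
It exceeds a positive constant if $\tau_N\le\tau_0$ or $\ds(\hat\tau,\bar\tau)>r$. By Lemma \ref{le-airy}, it is therefore at least $(A-\eta)\ve^2$ with probability tending to one, uniformly in the control. Now (\ref{low}) gives $\liminf\ve^{-2}(J_N^*-J^*)\ge A-\eta$, and $\eta$ is arbitrary.

(ii). For such controls, the same variable has mean at most $(A+o(1))\ve^2$. Hence $P(\tau_N\le\tau_0)\to0$, and $\ds(\hat\tau,\bar\tau)\to0$ in probability. In view of the lower bound just used, also $R/\ve^2\to A$ in probability. Apply Lemma \ref{le-airy} with $I_0=I$ and with $\theta\varphi$ in place of $\varphi$, where $\theta\in\R$. For every $\eta>0$, with probability tending to one,
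\[
\theta\int_I\nu w\,\varphi\Big(\frac Z{\ve^2w}\Big)\dd t\ge(\omega(\theta\varphi)-\omega_1)\int_I\nu w\,\dd t-\eta .
\]
The eigenvalue $\omega_1$ is simple and isolated, so $\omega(\theta\varphi)=\omega_1+\theta\int\varphi\,\dd\pi+O(\theta^2)$. Taking small $\theta$ of both signs proves (\ref{law}) with the weight $\nu w$. This weight is continuous and positive, and we remove it by subdividing $I$.

(iii). The lower bound follows from (\ref{low}). Here $\lambda$ is constant. Use the feedback $\bar u(t,x)=u^{\bar\tau}(t\wedge\bar\tau,x)$ in each account, and extend $\mu_t$ and $y$ accordingly. Put
\[
\Lambda(t,x)=f(x,\bar u)+L^{\bar u}\Psi-\lambda h(x,\bar u),\qquad H_0=\la\Lambda(\bar\tau),\mu_{\bar\tau}\ra .
\]
We first show that $H_0=0$, using (\ref{id}) in expectation for the control $\bar u$. For $\tau>\bar\tau$, the multiplier $\lambda^\tau$ and the time $t=\bar\tau$ give
\[
v(\bar\tau)\ge v(\tau)+\la\Psi-V^\tau(\bar\tau),\mu_{\bar\tau}\ra .
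\]
For $\tau<\bar\tau$, comparing the two multipliers at $t=\tau$ gives
\[
v(\tau)+\lambda^\tau(\tau)y(\tau)\le v(\bar\tau)+\lambda y(\tau)+\la\Psi-V^{\bar\tau}(\tau),\mu_\tau\ra .
\]
As $\tau\to\bar\tau$, we have $\lambda^\tau\to\lambda$ uniformly and $y(\tau)=O(|\tau-\bar\tau|)$. By (\ref{hjb}), both inequalities give
\[
0\le v(\tau)-v(\bar\tau)\le H_0(\tau-\bar\tau)+o(|\tau-\bar\tau|).
\]
Thus $H_0=0$.

Let $\zeta=\sup_t|Z-y|+\sup_t|\la\Lambda(t),\mu_t^N-\mu_t\ra|$. Both terms come from averages of independent centred It\^o processes with bounded coefficients, so $\E[\zeta^2]\le C/N$. Transversality gives $|\tau_N-\bar\tau|\le C\zeta$. It also gives $Z(\tau_N)=0$ unless $\zeta\ge c$, so $0\le Z(\tau_N)\le C\zeta^2$. By It\^o's formula,
\[
J_N(\bar u)-J^*=\E\int_{\bar\tau}^{\tau_N}\la\Lambda(t),\mu^N_t\ra\dd t+\lambda\E[Z(\tau_N)].
\]
Since $H_0=0$, the integrand is bounded by $\zeta+C|t-\bar\tau|$. The right side is therefore at most $C\E[\zeta^2]\le C/N$.
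\end{proof}

\begin{proof}[Proof of Theorem \ref{th-hard}]
The upper bound is Lemma \ref{le-up} with $\tau=T$. If $Z>0$ on $[0,T]$, then $\tau_N=\hat\tau=T$, and (\ref{id}) gives $J_N(u)\ge v(T)+\E[R]$. We apply Lemma \ref{le-airy} with $\bar\tau=T$, and conclude as in (i) and (ii) above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $E$ be the event in question, viewed on the Wiener space of $(W^1,\dots,W^N)$. We use two standard facts \cite{F86,L13}. First, the law of $W+\int u\,\dd t$ has relative entropy at most $\frac12\E\int|u|^2\dd t$. Second, under a measure of finite relative entropy, the coordinate process is a Brownian motion plus an adapted drift for which equality holds.

The least entropy of a measure carried by $E$ is $-\log P(E)$, and it is attained by $P(\cdot\mid E)$. Hence $-\log P(E)=NJ_N^\circ$ in the weak formulation, and the conditioned system is optimal. Here $\chi=s$, and Theorem \ref{th-hard} gives both assertions.
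\end{proof}

\section{Application}\label{sec:app}

Consider a fund with $N$ members. Each member has an income factor $X$ and a surplus $Y$, and receives payouts at rate $u$:
\[
\dd X=\dd W_1,\qquad\dd Y=(2-\cos X-u)\dd t+g_0\,\dd W_2,\qquad X(0)=0,\quad g_0>0 .
\]
Negative payouts are contributions. The fund closes when its total surplus is exhausted. Payouts have utility $3u-\frac12u^2$, and there is an operating cost $f_0\in C_b^\infty$. Thus $f=\frac12u^2-3u+f_0(x)$ and $\Psi=0$. Assumptions \ref{as-1} and \ref{as-2} hold.

The mean income $a(t)=2-e^{-t/2}$ is increasing, so the fund would like to borrow against it. Suppose that $y_0$ is small enough for the equation
\[
y_0=\int_0^{t_*}(a(t_*)-a(t))\dd t
\]
to have a solution $t_*<T$. For each horizon $\tau\ge t_*$, the conditions of Theorem \ref{th-mult} are satisfied by
\[
\bar u(t)=a(t\vee t_*),\qquad\lambda(t)=3-\bar u(t).
\]
The fund pays at a constant rate until its mean surplus is zero, and then pays out its mean income. We have $\mathcal S=(t_*,\tau)$, and on this set
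\[
\nu(t)=\tfrac12e^{-t/2},\qquad\chi=1,\qquad s=g_0^2,\qquad w(t)=(2g_0^4e^t)^{1/3}.
\]

To check Assumption \ref{as-3}, put
\[
D(\tau)=\mathcal D_\tau(\lambda)=-\lambda(0)y_0+\int_0^\tau\Big(\E[f_0(X(t))]-\tfrac12\bar u(t)^2-\lambda(t)a(t)\Big)\dd t .
\]
By (\ref{id}), $v\ge D$, with equality on $[t_*,T]$. We consider two cases.

(i). If $f_0=0$, then $D'\le-\frac12$. The assumption holds with $\bar\tau=T$.

(ii). Let $f_0(x)=\kappa(2-\cos x-a_*)$, where $a(t_*)<a_*<a(T)$. For large $\kappa$, the function $D$ is uniformly convex, and $D'(t_*)<0<D'(T)$. The assumption holds with an interior time $\bar\tau\in(t_*,T)$.

In both cases, Theorem \ref{th-mult}(iii) shows that problem (\ref{in-1}) has no optimal control. Theorem \ref{th-main} gives
\[
J_N^*=J^*+\frac32\,\omega_1\,g_0^{4/3}\big(e^{-t_*/3}-e^{-\bar\tau/3}\big)N^{-2/3}+o(N^{-2/3}).
\]
Between $t_*$ and $\bar\tau$, every asymptotically optimal policy holds a total reserve $NZ(t)$ on the scale $(2g_0^4e^tN)^{1/3}$, with occupation law $\pi$ in these units. The reserve thus grows like the cube root of the number of members.

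\section{Conclusion}\label{sec:con}

For nondegenerate drift control with a uniformly convex cost, the mean-constrained minimum-time problem is the limit of the problems stopped by an empirical mean. Under quadratic growth at the optimal horizon, a first crossing that is transversal and occurs before $T$ gives an error $O(1/N)$. A sliding arc gives an error of exact order $N^{-2/3}$, with the constant (\ref{A}). The feedbacks (\ref{fb}) attain this constant.

We have not treated control in the diffusion coefficients, constrained or bang-bang controls, or several simultaneous targets. The exact order of the error when Assumption \ref{as-3} fails also remains open.

\end{document}
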